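# Polynomial-time compressed sensing from $k+1$ measurements for a class of wide random generative priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless Gaussian measurements of a signal produced by a fully connected network with $k$ latent variables and random Gaussian weights. The depth is fixed, the activations are smooth, and the widths are sufficiently large powers of $k$. We prove that $k+1$ measurements suffice to recover the signal to any precision in polynomial time, provided the kernel $\xi$ of the network satisfies $q\xi''(q)<(1+q)\xi'(q)$ on $[0,1]$. The success probability can be made arbitrarily close to one, and the degree of the polynomial depends on it. No estimator succeeds with fewer than $k$ measurements, so the statistical-to-algorithmic gap is at most one measurement. The condition on $\xi$ holds for $\tanh$ networks of every depth. The same proof recovers a vector in $\mathbb R^k$, up to sign, from $k+1$ full-rank Gaussian quadratic forms.

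## 1 Introduction

A generative prior describes a high-dimensional signal by $k$ latent variables, so about $k$ measurements should determine it [2]. Whether an efficient algorithm can manage with so few is a separate question. Aubin, Loureiro, Baker, Krzakala and Zdeborová [1] studied it for the model

$$
y=Ax^\star,\qquad x^\star=G(z^\star)=\sigma^{(L)}\big(W^{(L)}\cdots\sigma^{(1)}(W^{(1)}z^\star)\cdots\big). \tag{1}
$$

Here $A\in\mathbb R^{n\times d}$ and $W^{(l)}\in\mathbb R^{k_l\times k_{l-1}}$ have independent centred Gaussian entries of variances $1/d$ and $1/k_{l-1}$, with $k_0=k$ and $k_L=d$. They compared the threshold of approximate message passing (AMP) with the information-theoretic one. The gap they found was small, and it vanished for some parameters.

Their analysis resolves $n$ only up to $o(k)$. It leaves open whether a nonlinear generative prior can be inverted efficiently at the information-theoretic limit itself. The usual tools do not reach that limit. When $n=k+O(1)$, the Jacobian of $AG$ has condition number of order $k$, so the classical guarantee for Newton's method covers only a polynomially small ball. Gaussian comparison inequalities carry fluctuations worth $\sqrt k$ measurements. We show that the limit can nevertheless be attained.

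**Previous results on the gap:** That $k+1$ generic measurements identify a given signal from a $k$-dimensional family is known, without an efficient decoder [3]. Polynomial-time guarantees for random ReLU generators require $k$ times factors depending on the depth and the widths [4–7]. For piecewise-linear networks with a sigmoid output, [8] proves exact recovery by global minimisation from a similar number of measurements. Message-passing analyses [1, 9, 10] give the limiting error at a fixed ratio $n/k$. Suitably designed sensing spectra bring their threshold arbitrarily close to the statistical one [11].

Lattice reduction solves real phase retrieval from $k+1$ magnitudes [12], using the fact that the problem is linear once the signs are known. For Gaussian quadratic measurements, the guarantees we know need a constant multiple of $k$ equations [13, 14], while message passing approaches the optimal ratio [15]. Algorithms for random polynomial systems [16, 17] find some solution and do not address a planted one.

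**Summary of results:** We work with smooth activations and polynomially wide layers, which is the strongly compressive edge $k/d\to0$ of the phase diagrams of [1].

(a) If the kernel satisfies condition (M) below, $k+1$ measurements suffice in polynomial time, with probability arbitrarily close to one (Theorem 1).

(b) The same holds for $k+1$ Gaussian quadratic equations in $k$ real unknowns with a planted solution (Theorem 2).

(c) Condition (M) holds for $\tanh$ networks of every depth. For sine and error-function networks it holds right up to the point where the formal wide limit of state evolution develops a hard phase (Section 5).

The algorithm descends along spheres of growing radius, an idea from [18]. Its analysis is a Kac–Rice count of local minima, in the spirit of topological trivialisation [19]. The new ingredient is a bound on the Kac–Rice determinant obtained by comparison with a quadratic problem on a sphere, which has boundedly many local minima [20]. This bound loses no power of $k$, so it remains useful when only a constant number of measurements are to spare.

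## 2 Statistical and algorithmic thresholds

### 2.1 The kernel of the network

The activations are $C^\infty$, with bounded derivatives of every positive order. For $v>0$ put $\xi_0(t)=vt$ and
$$\xi_l(t)=\mathbb E\,\sigma^{(l)}(Z)\sigma^{(l)}(Z'),$$
where $(Z,Z')$ is centred Gaussian with variances $\xi_{l-1}(1)$ and covariance $\xi_{l-1}(t)$. The *kernel* is $\xi=\xi_L$ at $v=1$. The Hermite expansion gives $\xi(t)=\sum_j a_jt^j$ with $a_j\ge0$. By Gaussian integration by parts, every $t$-derivative of $\xi_L$ is jointly continuous in $t\in[0,1]$ and $v$. Our condition is

$$
q\,\xi''(q)<(1+q)\,\xi'(q)\qquad\text{for all }q\in[0,1]. \tag{M}
$$

To interpret it, let the widths diverge in the state evolution of [1], with measurement noise of variance $\Delta$. Formally this gives

$$
\frac{q_{t+1}}{1-q_{t+1}}=\frac nk\,\frac{\xi'(q_t)}{\Delta+\xi(1)-\xi(q_t)}. \tag{2}
$$

No proof below relies on this limit. At $n=k$, the overlap $q$ is a fixed point when the noise equals

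$$
\Delta(q)=\frac{1-q}{q}\xi'(q)-\xi(1)+\xi(q),\qquad
\Delta'(q)=\frac{1-q}{q^2}\big(q\xi''(q)-(1+q)\xi'(q)\big). \tag{3}
$$

So (M) rules out a spinodal point at every noise level.

### 2.2 Perfect recovery threshold

Let $z^\star\sim\mathcal N(0,I_k)$ and $n<k$, in the setting of Theorem 1 below. With probability $1-o(1)$, $\nabla G(z^\star)$ has rank $k$ (Section 4.3) and $A\nabla G(z^\star)$ has rank $n$. Near such a point $G$ is injective and $AG$ is a submersion. Hence $AG$ is locally injective on the set of latent vectors for which a given estimator returns $G(z)$. By Fubini's theorem this set is locally null. Every estimator therefore fails with probability $1-o(1)$.

### 2.3 Algorithmic threshold

Running time counts real arithmetic operations, evaluations of the activations and their derivatives, and Gaussian draws.

**Theorem 1.** *Fix $L$ and activations as in Section 2.1 whose kernel satisfies (M). There is $C_0$ such that the following holds for widths $k^{C_0}\le k_1,\dots,k_L\le k^{O(1)}$. Let $z^\star$ be independent of the matrices, with $\|z^\star\|^2/k\to1$ in probability, and let $n=k+1$.*

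*For every $\eta>0$ there is an algorithm that takes $y$, $A$, the weights and an integer $t$, runs in time polynomial in $k$ and $t$, and returns $\hat x$ with $\|\hat x-x^\star\|\le2^{-t}$ with probability at least $1-\eta-o(1)$. The degree of the polynomial is $O(1+\log(1/\eta))$.*

*If $2\le n-k\le\log k$, a polynomial of fixed degree suffices for success probability $1-Ce^{-c(n-k)}-o(1)$.*

**Theorem 2.** *Let $z^\star\in\mathbb R^k$ be fixed and non-zero. Let $y_i=\langle z^\star,A_iz^\star\rangle$ for $i\le n$, where the matrices $A_i$ have independent standard Gaussian entries. The conclusions of Theorem 1 hold, with an output $\hat z$ satisfying $\min_\pm\|\hat z\pm z^\star\|\le2^{-t}\|z^\star\|$.*

Both follow from a statement about Gaussian fields.

**Theorem 3.** *Let $\xi$ be a power series with non-negative coefficients. Assume either that $\xi(t)=t^2$, or that $\xi$, which may depend on $k$, converges on $[0,1]$ uniformly with all derivatives to a function satisfying (M). Let $F$ map the unit ball of $\mathbb R^k$ to $\mathbb R^n$, with independent centred Gaussian coordinates of covariance $\xi(\langle m,m'\rangle)$. Let $z^\star$ be a fixed unit vector, $y=F(z^\star)$, and $2\le n-k\le\log k$.*

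*For every $D$ there are $D'$ and a polynomial-time algorithm, accessing $F$ only through its values, with the following property. With probability at least $1-Ce^{-c(n-k)}-o(1)$ it returns a point within $k^{-D}$ of $z^\star$ (of $\pm z^\star$ if $\xi=t^2$), however $y$ and those values are perturbed by at most $k^{-D'}$. The constants $C,c$ do not depend on $D$.*

**The algorithm.** Put
$$N=k-2,\qquad \delta=n/N,\qquad \mu_0=\delta-1,\qquad R(m)=\|F(m)-y\|^2.$$
A *$\gamma$-minimum* of a function $\Phi$ is a point where $\|\nabla\Phi\|\le\gamma$ and $\nabla^2\Phi\succeq-\gamma I$. To *descend* on $\Phi$ is to take short steps, along the negative gradient or along a direction of negative curvature, until a $\gamma$-minimum is reached. Here $\gamma$ is a large negative power of $k$.

If $\Phi$ and its first three derivatives are polynomially bounded, each step lowers $\Phi$ by $k^{-O(1)}$. Along the interpolating segments, $\Phi$ never exceeds its starting value by more than $\gamma$. Finite differences of values with error $k^{-D'}$ suffice for this.

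Let $j=1$ under (M) and $j=2$ for $\xi=t^2$, and let $F_j$ be the part of $F$ of degree $j$. The constants $q_0,K_0,K,\kappa,\zeta_0$ are chosen in Section 4.

1. Start from $\sqrt{q_0}\,u_0$, where the unit vector $u_0$ maximises $\langle y-F(0),F_j(u)\rangle$. Descend on $R/2+K_0N(\|m\|^2-q_0)^2$.
2. For $w=(1-q_0)(1-\kappa)^i$, $i=1,2,\dots$, as long as $w\ge\zeta_0\mu_0$, descend on $\Phi_w=R/2+KN(w+\mu_0)(\|m\|^2-1+w)^2$.
3. Descend on $R/2$.

## 3 Landscape analysis

The symbols $\lesssim$, $\asymp$, $C$, $c$ hide constants that depend only on the limiting kernel and on the constants in the hypotheses. We take $k$ large.

Write $F(m)=\sum_j\sqrt{a_j}\,T_j(m,\dots,m)$ with standard Gaussian tensors $T_j$. The injective norm of $T_j$ has mean at most $(j+1)\sqrt n$. By concentration, with probability $1-O(e^{-k})$ all these norms are $O((j+1)\sqrt k)$. Every event below is intersected with this one.

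The $a_j$ decay faster than any power of $j$. Deleting the terms with $j>k^{1/3}$ and adding $e^{-k}$ to $a_2$ therefore changes $F$ by less than any power of $1/k$. We make both changes. Then $a_2>0$, and $\|\nabla^iF\|\le C_i\sqrt k$ on the ball of radius $1+k^{-1/3}$. Values outside the unit ball are available to any polynomial accuracy, by Lagrange extrapolation along a ray from boundedly many nodes at spacing $k^{-1/3}$.

For a point $m$ put $p=\langle m,z^\star\rangle$, $s=\|m-pz^\star\|$ and $q=p^2+s^2$. Derivatives of $\xi$ written without an argument are evaluated at $q$. Define

$$
E=\xi(q)-2\xi(p)+\xi(1),\qquad B=s^2\xi',\qquad \psi=\sqrt{\delta E}-\sqrt B. \tag{4}
$$

Thus $R/E$ is a $\chi^2_n$ variable. The quantity $N\psi^2$ is what Gordon's comparison [21] predicts for the minimum of $R$ at given $(p,s)$. We need this prediction for all local minima, and at a finer scale than that comparison provides.

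### 3.1 A bound on the determinant

Let $\det_+H$ equal $\det H$ if $H\succeq0$, and $0$ otherwise. This function is monotone in the positive semidefinite order. Let $J$ be a standard Gaussian $(n-1)\times N$ matrix. Let $\mathsf G$ be an independent $N\times N$ GOE matrix with off-diagonal variance one. Put
$$\mathcal D(\lambda,\theta)=\mathbb E\,{\det}_+(J^\top J+\theta\mathsf G+\lambda I).$$

**Lemma 4.** *Let $f_n$ be the $\chi_n^2$ density and $Z$ a standard Gaussian. For $\theta\ge0$, $Y>\theta^2$ and $\lambda\in\mathbb R$,*

$$
\mathcal D(\lambda,\theta)\,|\mathbb S^N|\int_0^\infty f_n(X)\,\big(2\pi(X+Y)\big)^{-N/2}\;\mathbb P\big(\sqrt{Y+\theta^2}\,Z\ge\lambda+X\big)\,dX\le3 .
$$

*Proof.* Let $\bar H=\bar J^\top\bar J+\theta\bar{\mathsf G}$, where $\bar J$ is standard Gaussian of size $n\times(N+1)$ and $\bar{\mathsf G}$ is GOE of size $N+1$. Consider the map $(u,\lambda')\mapsto(\bar H+\lambda')u$ on $\mathbb S^N\times\mathbb R$. Its Jacobian is the absolute determinant of the compression of $\bar H+\lambda'$ to $u^\perp$.

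Almost every $h$ has at most three preimages at which this compression is positive semidefinite. Indeed, let $e_1<e_2$ be the two lowest eigenvalues of $\bar H$. Interlacing forces $\lambda'>-e_2$. The function $\|(\bar H+\lambda')^{-1}h\|^2$ is strictly convex on $(-e_2,-e_1)$ and decreasing on $(-e_1,\infty)$, so it equals one at most three times.

Integrate this count against $h\sim\mathcal N(0,(Y-\theta^2)I)$, apply the area formula, and take expectations. By rotation invariance we may take $u$ to be the first basis vector. Let $X$ be the squared norm of the first column of $\bar J$. Given $X$, the vector $(\bar H+\lambda')u-h$ has independent Gaussian entries. The first has mean $\lambda'+X$ and variance $Y+\theta^2$. The others are centred, with variance $X+Y$.

Projecting the remaining columns of $\bar J$ off the first shows that the compression dominates a copy of $J^\top J+\theta\mathsf G+\lambda'$ independent of these variables. Finally, restrict to $\lambda'\ge\lambda$, where $\mathcal D(\lambda',\theta)\ge\mathcal D(\lambda,\theta)$. ∎

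### 3.2 Counting local minima

Fix scales $\mu_0\le\mu\le2$ and $k^{-O(1)}\le\varepsilon\lesssim\sqrt\mu$, and put
$$M=N\mu,\qquad\Lambda=N\mu^2.$$
Note that $M\ge n-N\ge4$. A *window* is a set $\Omega$ of pairs $(p,s)$ on which
$$\|m-z^\star\|\asymp\varepsilon,\qquad E\asymp\varepsilon^2,\qquad\|\nabla E\|\gtrsim\varepsilon,\qquad\xi'\asymp1.$$
We consider $\Phi=R/2+U$, where $U$ is a function of $(p,s)$. We assume that, as a function of $m$, it has third derivatives $k^{O(1)}$ and satisfies
$$\pm\nabla^2U\preceq C\Lambda\,(I+ee^\top/\mu).$$
Here either $e=0$, or $e=z^\star$ and $|1-p|\lesssim\varepsilon\sqrt\mu$ on $\Omega$.

Let $P=\operatorname{span}(m,z^\star)$. For one coordinate $f$ of $F$, the gradient of $f$ along $P$ has covariance $S=\xi'I+\xi''mm^\top$. Its covariance with $f(m)-f(z^\star)$ is $\mathbf c=\frac12\nabla E$. Put $\Sigma=S-\mathbf c\mathbf c^\top/E$. This matrix is invertible when $s>0$, because $a_2>0$. Define

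$$
X=\frac RE,\qquad \hat X=\frac X\Lambda,\qquad\theta^2=\frac{R\xi''}{\xi'^2},\qquad\lambda=\frac{\partial_sU}{s\xi'} .
$$

For $g\in P$, let $Q$ be the squared Mahalanobis distance of $g-\nabla U$ from the law $\mathcal N(X\mathbf c,R\Sigma)$. Finally, put

$$
\mathcal L(X',Y')=\frac n2\log X'-\frac{X'}2-\frac N2\log(X'+Y')-\frac{(\lambda+X')_+^2}{2(Y'+\theta^2)}. \tag{5}
$$

**Proposition 5.** *Let $0<R_0\le1$ and $\gamma\le k^{-C}R_0$, with $C$ large. Let $\mathcal T$ be a set of triples $(p,s,R)$ with $(p,s)\in\Omega$ and $R_0\le R\lesssim\mu\Lambda$, and let $\mathcal T^+$ be its $k^5\gamma$-neighbourhood. The probability that $\Phi$ has a $\gamma$-minimum with parameters in $\mathcal T$ is at most*

$$
\frac{Ce^{C\sqrt M}}{\varepsilon^2\sqrt\mu}\int\sup_{R,g}\ \hat X^{-3/2}(1+\hat X)^2e^{\Xi}\;dp\,ds, \tag{6}
$$

*where the supremum is over $(p,s,R)\in\mathcal T^+$ and $\|g\|\le2k\gamma$, and*

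$$
\Xi=\frac{n-N}2\log X-\frac X2-\frac N2\log\frac EB-\Big(1-\frac1M\Big)\frac Q2-\mathcal L(X',Y').
$$

*The pair $(X',Y')$ may be any function of $(p,s,R,g)$ with $X'\asymp\Lambda$ and $\theta^2<Y'\asymp\mu\Lambda$.*

*Proof.* **Step 1: from minima to volumes.** Let $\beta=k^{-2}$, let $m_0$ be a $\gamma$-minimum, and put $H_0=\nabla^2\Phi(m_0)+\beta/2$. Consider the ellipsoid $\|H_0(m-m_0)\|\le k\gamma$. Its radius is at most $4k^3\gamma$. On it, Taylor's formula gives $\|\nabla\Phi\|\le(k+2)\gamma$ and $H:=\nabla^2\Phi+\beta\succeq H_0$, and the parameters lie in $\mathcal T^+$. Hence
$$\int\mathbf 1_{\mathcal T^+}\,\mathbf 1\{\|\nabla\Phi\|\le(k+2)\gamma\}\,{\det}_+H\;dm$$
is at least $e^{-2}$ times the volume of the ball of radius $(k+2)\gamma$.

By Markov's inequality and Fubini's theorem, it suffices to bound, at each $m$, the density of $\nabla\Phi(m)$ at a point $g$ of that ball times the conditional mean of $\mathbf 1_{\mathcal T^+}\det_+H$. We then integrate against $dm=|\mathbb S^N|s^N\,dp\,ds$.

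**Step 2: the conditional law.** Condition on $F(m)-y$, and rotate it to $\sqrt R$ times the first basis vector. The coordinates $f_1,\dots,f_n$ remain independent, and
$$\nabla\Phi=\sqrt R\,\nabla f_1+\nabla U,\qquad\nabla^2\Phi=\sum_i\nabla f_i\nabla f_i^\top+\sqrt R\,\nabla^2f_1+\nabla^2U .$$

Differentiating the covariance shows that the gradient of $f_i$ along $P^\perp$ is $\mathcal N(0,\xi'I_N)$, independent of its gradient along $P$. The $P^\perp$ block of $\nabla^2f_1$ is $\sqrt{\xi''}\,\mathsf G$, independent of all the conditioning. The $P^\perp$ component of $\nabla\Phi$ therefore has density at most $(2\pi R\xi')^{-N/2}$. Since $\|g\|^2\le\beta R$, the $P^\perp$ block of $H$ satisfies
$$H_\perp\preceq\xi'\,(J^\top J+\theta\mathsf G+\lambda+C\beta).$$

Choose a basis $d_1,d_2$ of $P$ that is orthonormal for $S$, with $d_1$ a positive multiple of $S^{-1}\mathbf c$. Let $\varrho$ be the correlation between $\partial_{d_1}f$ and $f(m)-f(z^\star)$, and put $\nu^2=1-\varrho^2$. We have
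$$f(m)-f(z^\star)=\langle\nabla f(m),m-z^\star\rangle+O_{L^2}(\varepsilon^2).$$
Together with the window hypotheses, this gives $\varrho\asymp1$, $\nu^2\lesssim\varepsilon^2\lesssim\mu$ and $S^{-1}\mathbf c=m-z^\star+O(\varepsilon^2)$. In particular $|\langle e,d_1\rangle|\lesssim\sqrt\mu$.

The variables $\sqrt R\,\partial_{d_1}f_1$ and $\sqrt R\,\partial_{d_2}f_1$ are independent, with laws $\mathcal N(\varrho R/\sqrt E,\nu^2R)$ and $\mathcal N(0,R)$. Write $Q=Q_1+Q_2$ accordingly. The $P$ component of $\nabla\Phi$ has density $O\big((\nu R)^{-1}e^{-Q/2}\big)$.

**Step 3: the two directions in $P$.** Put $\nu_1=\nu$ and $\nu_2=1$. For $a=1,2$ we have $(\partial_{d_a}f_i)_{i\ge2}=\nu_ah_a$, where $h_1,h_2$ are standard Gaussian vectors, independent of each other and of $J$. Let $x_a\in P^\perp$ minimise
$$\|\nu_ah_a+\sqrt{\xi'}Jx\|^2+\Lambda\xi'\|x\|^2 .$$
The minimum equals $\nu_a^2V_a$, where $V_a=\Lambda h_a^\top(JJ^\top+\Lambda)^{-1}h_a$.

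Put $v_a=d_a+x_a$, $\omega_1=1$ and $\omega_2=1/\mu$. Then $\|v_a\|^2\lesssim\omega_a(1+V_a)$. The Hadamard–Fischer inequality, in the basis formed by $v_1,v_2$ and an orthonormal basis of $P^\perp$, gives
$${\det}_+H\lesssim H(v_1,v_1)_+\,H(v_2,v_2)_+\,{\det}_+H_\perp .$$

Let $Z_a$ be the conditionally centred part of $\nabla^2f_1(v_a,v_a)/\|v_a\|^2$. It is Gaussian with bounded variance. We claim that

$$
H(v_a,v_a)\lesssim\Lambda\,\omega_a(1+V_a)(1+\hat X+Q)\big(1+(Z_a)_+\big). \tag{7}
$$

We check the contributions in turn.

- The coordinates $i\ge2$ contribute at most $\nu_a^2V_a\lesssim\Lambda\omega_aV_a$.
- For $i=1$ we have $(\partial_{d_1}f_1)^2\le2X+2\nu^2Q_1$, $(\partial_{d_2}f_1)^2=Q_2$ and $(\partial_{x_a}f_1)^2\le\beta\|x_a\|^2$.
- The conditioned values of $f_1$ have squared Mahalanobis norm at most $X+Q+1$. So the conditional mean of $\nabla^2f_1(v_a,v_a)$ is $O(\|v_a\|^2\sqrt{X+Q+1})$. It is multiplied by $\sqrt R\lesssim\Lambda/\sqrt M$, and $X\lesssim M\hat X$.
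- The contribution of $U$ is $O\big(\Lambda\|v_a\|^2+\Lambda\langle e,d_a\rangle^2/\mu\big)$.

This proves (7).

Now $(1+(Z_1)_+)(1+(Z_2)_+)\lesssim1+e^{Z_1}+e^{Z_2}$. The covariance of $Z_a$ with $\mathsf G$ is $2\sqrt{\xi''}\,x_ax_a^\top/\|v_a\|^2\preceq CI$. By the Cameron–Martin formula, the factor $e^{Z_a}$ costs a constant and a shift of $\lambda$ by at most $C\theta$. Put $\lambda^+=\lambda+C\theta+C\beta$.

Averaging $(1+V_1)(1+V_2)$ over $h_1,h_2$ gives $(1+T)^2$, where $T=\operatorname{tr}\Lambda(JJ^\top+\Lambda)^{-1}$. This is a decreasing function of the eigenvalues of $J^\top J$, whereas the mean of $\det_+$ over $\mathsf G$ is an increasing one.

The density of the ordered eigenvalues is a product of one-variable factors and factors $(x_j-x_i)_+$, so it is log-supermodular. Under such a density, increasing functions are positively correlated [22]. The mean of our product is therefore at most $\mathbb E(1+T)^2\,\mathcal D(\lambda^+,\theta)$.

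We also have $\mathbb ET^2\lesssim M^2$. This is trivial if $M>N/2$. Otherwise, delete $\lceil M\rceil+4$ columns of $J$ to obtain $J_0$. Then $T\le CM+\Lambda\operatorname{tr}(J_0^\top J_0)^{-1}$. Each diagonal entry of the inverse is the reciprocal of a $\chi^2$ variable with at least $M+5$ degrees of freedom, and $\Lambda N=M^2$. Altogether,

$$
\mathbb E[{\det}_+H\mid R,\nabla\Phi=g]\lesssim\xi'^N\,\frac{\Lambda^2M^2}{\mu}\,(1+\hat X+Q)^2\,\mathcal D(\lambda^+,\theta). \tag{8}
$$

**Step 4: assembling the bound.** Write $f_n(X)=c_nX^{n/2-1}e^{-X/2}$. Apply Lemma 4 with $Y'$ and $\lambda^+$, and restrict the integral to $[X',X'(1+1/M)]$. On this interval $\mathcal L$ varies by $O(1)$.

We have $|\lambda|\lesssim\Lambda$, so the argument $x$ of the Gaussian tail is $O(\sqrt M)$. Passing from $\lambda$ to $\lambda^+$ moves it by $O(1)$. Using $\mathbb P(Z\ge x)\gtrsim e^{-x_+^2/2}/(1+x_+)$, we obtain

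$$
|\mathbb S^N|\,c_n(2\pi)^{-N/2}\,\mathcal D(\lambda^+,\theta)\lesssim e^{C\sqrt M-\mathcal L(X',Y')}. \tag{9}
$$

It remains to integrate over $X$. Split off from $e^{-Q/2}$ two factors $e^{-Q/4M}$. The first absorbs $(1+Q)^2$ at a cost $O(M^2)$. For the second, recall that for $b>0$ the $\mathcal N(bt,\varsigma^2t)$ density at any fixed point integrates over $t>0$ to at most $1/b$. Hence
$$\int(\nu\sqrt R)^{-1}e^{-Q_1/4M}\,dX\lesssim\sqrt M/\varepsilon .$$
The remaining factors are
$$s^N(R\xi')^{-N/2}\xi'^N=\Big(\frac B{XE}\Big)^{N/2},\qquad\frac{\Lambda^2}{\mu X\sqrt R}\asymp\frac{\sqrt M\,\hat X^{-3/2}}{\varepsilon\sqrt\mu}.$$
Combining them with (8) and (9) gives (6). ∎

Almost surely $R>0$ wherever $E>0$. This is because a $C^1$ field from $\mathbb R^k$ to $\mathbb R^n$, $n>k$, with locally bounded densities has no zeros [23, Proposition 6.11]. Letting $R_0\downarrow0$, we may therefore apply Proposition 5 to exact local minima with no lower bound on $R$.

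### 3.3 Local minima at a given scale

Put $b=E/B-1$ and $b'=E\xi''/\xi'^2$. Call a window *stable* if, on it,
$$s\asymp\varepsilon,\qquad|1-p|\lesssim\varepsilon\sqrt\mu,\qquad b\lesssim\mu,\qquad b-b'\gtrsim\mu .$$
Its area is then $O(\varepsilon^2\sqrt\mu)$, and $N\psi^2\asymp\mathcal R:=\Lambda\varepsilon^2$. Write $\hat\nabla=(\varepsilon\sqrt\mu\,\partial_p,\ \varepsilon\,\partial_s)$.

**Lemma 6.** *Let $\Omega$ be stable and fix $\eta>0$. Outside an event of probability $Ce^{-cM}$, every $\gamma$-minimum of $\Phi$ over $\Omega$ with $R_0\le R\lesssim\mathcal R$ satisfies*

$$
|R-N\psi^2|\le\eta\mathcal R,\qquad\big\|\hat\nabla(N\psi^2/2+U)\big\|\le\eta\mathcal R. \tag{10}
$$

*Proof.* We show that the integrand of (6) is $O(e^{-cM})$ wherever (10) fails with $\eta/2$ in place of $\eta$. Replacing $\nabla U$ by $\nabla U-g$ changes $\lambda$ by at most $k^{-2}$ and $\mathcal L(X',Y')$ by $O(1)$, so we may ignore $g$.

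Put $Y=bX$, and note that $\theta^2=b'X$. The $s$-component of $\mathcal N(X\mathbf c,R\Sigma)$ has mean $Xs\xi'$ and variance $s^2\xi'^2(Y+\theta^2)$. Therefore
$$Q=Q_s+Q_p,\qquad Q_s=\frac{(\lambda+X)^2}{Y+\theta^2},$$
where $Q_p$ is the squared standardised deviation of the $p$-component from its conditional mean.

*Small residuals.* Let $\zeta$ be a small constant and suppose $X\le\zeta\Lambda/16$. Choose $X'=\zeta\Lambda$ and $Y'=bX'/2$. Then
$$\frac{(\lambda+X')_+^2}{2(Y'+\theta^2)}\le\frac{2(\lambda+X)^2}{bX'}+\frac{2X'}b\le\frac{Q_s}4+\frac{2X'}b .$$
It follows that
$$\Xi\le\frac{n-N}2\log\frac X{X'}-\frac N2\log\frac{1+b}{1+b/2}+\frac{X'}2+\frac{2X'}b\le\frac32\log\frac X{X'}-cM ,$$
because the last two terms in the middle expression are $O(\zeta M)$.

*Other residuals.* Now $\hat X\asymp1$ and $Q_s\lesssim M$, so
$$\Xi\le\mathcal L(X,Y)-\mathcal L(X',Y')-Q_p/4+C .$$
As a function of $(X'/\Lambda,\,Y'/\mu\Lambda)$, the quantity $\mathcal L/M$ has a bounded Lipschitz gradient on compact subsets of the open quadrant. Stability gives $Y-\theta^2\gtrsim\mu\Lambda$. We may therefore choose $(X',Y')$ by a short gradient ascent step from $(X,Y)$. For any small $\eta'$, this gives $\Xi\le C-c\eta'^2M$ unless
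$$|X\partial_X\mathcal L|+|Y\partial_Y\mathcal L|\le\eta'M\qquad\text{and}\qquad Q_p\le\eta'^2M .$$

Assume these two inequalities. Put $\tau=(\lambda+X)_+/(Y+\theta^2)$ and $\tau_0=\sqrt{NB/R}\asymp1/\mu$. Direct differentiation gives
$$2\partial_Y\mathcal L=\tau^2-\tau_0^2,\qquad2X\partial_X\mathcal L=n-X(1+2\tau+\tau_0^2).$$
The first identity yields $\tau=\tau_0(1+O(\eta'))$. The second then yields
$$n=\big(\sqrt R+\sqrt{NB}\big)^2/E+O(\eta'M),$$
that is, $R=N\psi^2+O(\eta'\mathcal R)$.

The conditional mean of $\mathcal N(X\mathbf c,R\Sigma)$, given that its $s$-component equals $-\partial_sU$, is
$$X\mathbf c-\frac{\tau R}{s\xi'}\,\Sigma e_s ,$$
where $e_s$ is the unit vector in the $s$ direction. We have $\nabla\sqrt B=Se_s/\sqrt{\xi'}$. So at $R=N\psi^2$ and $\tau=\tau_0$, this mean equals
$$\sqrt{nR}\,\nabla\sqrt E-\sqrt{NR}\,\nabla\sqrt B=\nabla(N\psi^2/2).$$

Now $\|\mathbf c\|\lesssim\varepsilon$, $\Sigma_{ss}\lesssim\mu$ and $|\Sigma_{ps}|\lesssim\sqrt\mu$. Both terms of the conditional mean are therefore $O(\mathcal R)$ in the scaling of $\hat\nabla$, and the relative errors in $R$ and $\tau$ move them by $O(\eta'\mathcal R)$. Finally, $-\partial_pU$ differs from the $p$-component of this mean by
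$$O\big(\sqrt{RQ_p}\big)=O\big(\eta'\mathcal R/(\varepsilon\sqrt\mu)\big).$$
Taking $\eta'$ small proves the lemma. ∎

The lemma also gives a lower bound on $R$. Suppose that $\Omega$ lies inside a compact stable window $\Omega'$, with a constant margin in the scaled coordinates. Suppose also that $N\psi^2/\mathcal R$ has bounded $C^3$ norm in those coordinates. Then, outside an event of probability $Ce^{-cM}$,

$$
R\ge N\psi^2-\eta\mathcal R\qquad\text{at every point over }\Omega. \tag{11}
$$

To see this, take $U=-\phi N\psi^2/2$, where the cutoff $0\le\phi\le1$ equals one on $\Omega$ and zero on $\partial\Omega'$. If (11) fails, the minimum of $\Phi$ over $\Omega'$ is below $-\eta\mathcal R/2$. It is then attained in the interior, at a point that violates (10).

### 3.4 The neighbourhood of the signal

Close to $z^\star$, the exponent $M$ remains equal to $n-N$, which may be a constant. The failure probabilities of Lemma 6 would not be summable over these scales. Removing the penalty gives bounds that are.

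Put $a=1-p$. Taylor expansion of (4) gives

$$
E-B=\big(\xi'(1)+\xi''(1)\big)a^2-\tfrac12\xi''(1)s^4+O\big((|a|+s^2)^3\big). \tag{12}
$$

**Lemma 7.** *Let $\mu=\mu_0$ and $k^{-O(1)}\le\varepsilon\le\sqrt{\mu_0}$. Consider the shell $\varepsilon\le\|m-z^\star\|\le2\varepsilon$.*

*(a) For $0<\zeta\le1$, the probability that $R\le\zeta\Lambda\varepsilon^2$ somewhere in the shell is at most $e^{CM}\zeta^{(M-3)/2}$.*

*(b) The probability that $R/2$ has a $\gamma$-minimum in the shell with $R_0\le R\le\mu\Lambda$ is at most $e^{CM}(\varepsilon^2/\mu)^{(M-3)/2}$.*

*Proof.* The larger shell with radii $\varepsilon/2$ and $4\varepsilon$ is a window, and $M=n-N$. In Proposition 5 take $X'=\Lambda$ and $Y'=C\mu\Lambda$. Then $\mathcal L(X',Y')\ge\frac M2\log\Lambda-CM$.

By (12), $(B/E)^{N/2}\le\exp(CM-cNa^2/\varepsilon^2)$. The integral of this over the window is at most $e^{CM}\varepsilon^2\sqrt\mu$. So (6) is at most
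$$e^{CM}\sup\hat X^{(M-3)/2}(1+\hat X)^2e^{-Q/4}.$$

For (a), take $U\ge0$ to be a smooth function of $\|m-z^\star\|$ that vanishes on the shell and equals $\zeta\Lambda\varepsilon^2$ on the boundary of the larger shell. A point as in (a) forces an interior minimum of $\Phi$ with $\hat X\lesssim\zeta$.

For (b), take $U=0$. Then $Q\ge Q_1\gtrsim X/\nu^2\gtrsim M\hat X\mu/\varepsilon^2$. Maximising over $\hat X$ gives the bound. ∎

## 4 Performance of the algorithm

### 4.1 The path followed by the iterates

Fix $q_0\in(0,1)$. For $\zeta_0\mu_0\le w\le1-q_0$, use the scales
$$\mu=w+\mu_0,\qquad\varepsilon=w/\sqrt\mu,\qquad\mathcal R=N\mu w^2 .$$

**Lemma 8.** *On the circle $q=1-w$, the function $\psi$ has exactly one critical point with $p>q$. Let $s_w$ be its $s$-coordinate, and put*
$$u=\frac{q-1+w}w,\qquad v=\frac{s-s_w}\varepsilon,\qquad g_w(u,v)=\frac{N\psi^2}{2\mathcal R}.$$
*There is $r>0$ such that the square $|u|,|v|\le2r$ is a stable window on which $p>q$. On this square $g_w$ has bounded $C^3$ norm and $\partial_v^2g_w\ge c$, and $\partial_vg_w(0)=0$. The constants do not depend on $w$, $k$ or $\zeta_0$.*

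*Proof.* In both cases of Theorem 3, the inequality in (M) holds on $(0,1]$. At fixed $q$, the derivative $\partial_p\psi$ is a negative multiple of
$$\Gamma(p)=\delta\,\xi'(p)^2\,(q/p^2-1)-\xi'(q)E .$$
By (3), $\Delta(q)>\Delta(1)=0$. Hence $\Gamma(q)\ge\xi'(q)\Delta(q)>0$, while $\Gamma(\sqrt q)<0$. For $q\le p<\sqrt q$, condition (M) at $p$ gives
$$\Gamma'(p)<\frac{2\delta\xi'(p)^2}{p^3}\big((1+p)(q-p^2)-q\big)+2\xi'(p)^2\le0 .$$
So there is a unique critical point, and it is a non-degenerate minimum.

At this point, $B/E=p^2\xi'(q)^2/(\delta\xi'(p)^2)\le p^2$. Condition (M) at $q$ then gives
$$\frac BE(b-b')=1-\frac BE-\frac{s^2\xi''}{\xi'}>1-p^2-\frac{(q-p^2)(1+q)}q=\frac{p^2}q-q>0 .$$
By compactness, the lemma follows for $w$ bounded away from zero.

For small $w$, put $\chi=\xi''(1)/\xi'(1)<2$, $\omega=w/\mu\in[0,1]$ and $x=s^2/\varepsilon^2$. Then $s^2=w\omega x$ and $a=w(1-u+\omega x)/2+O(w^2)$. Expansion (12) gives

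$$
\frac{2\psi}{\varepsilon\mu\sqrt{\xi'(1)}}=(1-\omega)\sqrt x+\frac{(1+\chi)(1-u+\omega x)^2}{4\sqrt x}-\frac{\chi\omega^2x^{3/2}}2+O(\mu), \tag{13}
$$

$$
\frac{x(b-b')}\mu=\frac{(1+\chi)(1-u+\omega x)^2}4-\frac{3\chi\omega^2x^2}2+O(\mu), \tag{14}
$$

and $b=O(\mu)$. The errors are uniform in $C^3$ on compact subsets of $\{x>0\}$, because $E-B$ is a smooth function of $(q,s^2)$.

At $u=0$, the $x$-derivative of the main term of (13) is a positive multiple of
$$\Pi(x)=-\frac{1+\chi}4+\Big(1-\omega+\frac{(1+\chi)\omega}2\Big)x+\frac{3(1-\chi)}4\omega^2x^2 .$$
On $0\le\omega x\le1$ we have $\Pi'\ge\min(1/2,\,2-\chi)$. Moreover $\Pi(0)<0$ and, for $\omega>0$, $\Pi(1/\omega)\ge1-\chi/2$. So $\Pi$ has a simple root $x\asymp1$ with $\omega x\le1-c$, uniformly in $\omega\in[0,1]$.

At this root, $p-q=w(1-\omega x)/2+O(w^2)\gtrsim w$. The nearby critical point of $\psi$ is therefore the one found above. Since $\omega x\le(1+\omega x)/2$, the main term of (14) is at least $(1-\chi/2)/4$. These estimates persist on a square of fixed size. ∎

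### 4.2 Proof of Theorem 3

We treat step 2 first, for an arbitrary $q_0$. The value of $q_0$ is fixed below in terms of the limiting kernel alone.

**Step 2 of the algorithm.** Note that $\Phi_w=R/2+K\mathcal Ru^2$. Put $G_w=g_w+Ku^2$. Lemma 8 gives
$$g_w(u,v)\ge g_w(0)+cv^2/2-C|u| .$$
For large $K$, the function $G_w$ is convex on the square $|u|,|v|\le r$. It also exceeds $g_w(0)+4c_1$ on the part of this square outside the half-size square, for some $c_1>0$.

Call $m$ *good for $w$* if it lies over the half-size square and $\Phi_w(m)/\mathcal R\le g_w(0)+c_1$.

Replacing $w$ by $(1-\kappa)w$ moves the centre of the square by $O(\kappa)$, by the implicit function theorem. It therefore changes $u$, $v$, $g_w(0)$ and $\Phi_w(m)/\mathcal R$ by $O(\kappa)$. For small $\kappa$, a point that was good for the previous value of $w$ thus lies over the current square and satisfies $\Phi_w/\mathcal R\le g_w(0)+2c_1$.

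Take $\eta$ small compared with $c_1$. By (11), the descent from this point cannot reach the boundary of the square, and it keeps $R\asymp\mathcal R$. By Lemma 6, it ends at a point where
$$|\Phi_w/\mathcal R-G_w|\le\eta\qquad\text{and}\qquad\|\nabla G_w\|\lesssim\eta .$$
Convexity gives $G_w\le g_w(0)+O(\eta)$ there, so the end point is good for $w$.

There are $O(\log k)$ values of $w$, in geometric progression. The total failure probability is
$$\sum_wCe^{-cN(w+\mu_0)}\le C'e^{-c(n-k)} .$$

**Step 1 of the algorithm.** Put $E_0=\xi(1)-\xi(0)$ and $x=p/\sqrt q$. For small $q$,
$$\psi=\sqrt{E_0}-q^{j/2}\varphi(x)+O(q^{(j+1)/2})+o(1),\qquad\varphi(x)=\frac{a_jx^j}{\sqrt{E_0}}+\sqrt{ja_j(1-x^2)} .$$
In both cases $\varphi$ has a unique maximiser $x_*$ on $[0,1]$, and $0<x_*<1$.

Let $y'=y-F(0)$, so that $\|y'\|^2/k\to E_0$. Given $y'$, the form $\langle y',F_j(u)\rangle/\|y'\|$ is distributed as
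$$\big(a_j\|y'\|/E_0+O_{\mathbb P}(1)\big)\langle u,z^\star\rangle^j$$
plus a Gaussian form with covariance $a_j\langle u,u'\rangle^j$. Its maximum over unit vectors is $\sqrt k\,(\varphi(x_*)+o(1))$, and $\langle u_0,z^\star\rangle\to x_*$, in probability.

For $j=1$ this is the law of large numbers. For $\xi=t^2$ we use [24]: a spike of strength $\vartheta>1$ added to a GOE matrix with spectrum $[-2,2]$ produces an isolated eigenvalue tending to $\vartheta+1/\vartheta$, with squared overlap tending to $1-\vartheta^{-2}$. Here $\vartheta=\sqrt2$, and we replace $z^\star$ by $-z^\star$ if necessary. In both cases $u_0$ can be computed stably by finite differences.

By Taylor's formula, the starting point has
$$\sqrt{R/N}=\sqrt{E_0}-q_0^{j/2}\varphi(x_*)+O\big(q_0^{(j+1)/2}\big)+o(1).$$
Fix $0<x_-<x_*<x_+<1$. Choose $q_0$ so small that this value is strictly below $\psi$ at $q=q_0$, $x=x_\pm$.

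For small $q_0$ and then small $r_0$, the region $|q-q_0|\le r_0$, $x_-\le x\le x_+$ has $p>q$. It is also a stable window with $\varepsilon,\mu\asymp1$. Indeed, $B/E$ is small, and $s^2\xi''/\xi'$ is $O(q)$ for $j=1$ and $1-x^2$ for $\xi=t^2$.

For large $K_0$, (11) confines the descent to this region. By Lemma 6 it ends, with probability $1-o(1)$, at an approximate critical point of $\psi^2/2+K_0(q-q_0)^2$ where $R/N=\psi^2+O(\eta)$. There $|q-q_0|=O(1/K_0)$, and $p$ is close to the unique zero of $\Gamma$. For $K_0$ large and then $\eta$ small, this point is good for $1-q_0$.

**Step 3 of the algorithm.** Now $\mu=\mu_0$. Since $(M-3)/2\ge M/8$, we can choose a constant $\zeta$ such that $e^{CM}\zeta^{(M-3)/2}\le e^{-M}$. Put $\bar\varepsilon=\sqrt{\zeta\mu_0}$. Apply Lemma 7 to dyadic shells. Outside an event of probability $O(e^{-M})+o(1)$, the following hold.

- $R>\zeta\Lambda\bar\varepsilon^2$ on the sphere $\|m-z^\star\|=\bar\varepsilon$.
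- $R\ge R_0:=k^{-2D-3}$ whenever $k^{-D}\le\|m-z^\star\|\le\bar\varepsilon$. This is part (a) with $1/k$ in place of $\zeta$.
- In the same range there is no $\gamma$-minimum of $R/2$ with $R_0\le R\le\mu_0\Lambda$. This is part (b), whose bounds form a geometric series.

Step 2 ends with $\|m-z^\star\|\lesssim\zeta_0\sqrt{\mu_0}$ and $R\lesssim\zeta_0^2\mu_0\Lambda$. For small $\zeta_0$, the last descent therefore stays in the ball of radius $\bar\varepsilon$ around $z^\star$. It can only end within $k^{-D}$ of $z^\star$. ∎

### 4.3 Proofs of Theorems 1 and 2

We condition on $z^\star$. All nets used in the next two paragraphs have $e^{O(k\log k)}$ points, because the widths and the operator norms of the matrices are polynomial in $k$.

**Regularity of the network.** With probability $1-o(1)$, the first and second derivatives of $AG$ are at most $k^{C_1}$ on the ball $\|z\|\le2\sqrt k$, where $C_1$ depends only on $L$. Indeed, suppose the entries of a partial derivative of one layer are bounded by $K_1$. At a fixed $z$, the entries of the same derivative of the next pre-activation are Gaussian with variance at most $K_1^2$. Each exceeds $kK_1$ with probability at most $2e^{-k^2/2}$. A net and the chain rule complete the induction.

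Next, (M) forces every activation to be non-constant. For any centred Gaussian pair $(Z,Z')$ with $\mathbb EZ^2\asymp1$, regressing $Z'$ on $Z$ then gives $\mathbb E\,\sigma'(Z)^2Z'^2\asymp\mathbb EZ'^2$. Apply Bernstein's inequality and a net of directions, layer by layer. This gives $\nabla G(z^\star)^\top\nabla G(z^\star)\succeq c(d/k)I$.

A square Gaussian matrix has least singular value at least $1/k$ with probability $1-o(1)$. Hence Newton's method on the first $k$ equations converges quadratically to $z^\star$ from any point within $k^{-C_2}$. The exponent $C_2$ does not depend on the widths. We take $D=C_2+1$ in Theorem 3.

**Enumeration.** We try every $v$ in a grid on $[1/2,2]$ with inverse-polynomial spacing.

If only $k+1$ measurements are given, choose a constant $n-k=O(1+\log(1/\eta))$, at least $2$, such that $Ce^{-c(n-k)}\le\eta$. Draw the missing rows of $A$, and try every value of the missing measurements in a similar grid on $[-k,k]$.

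This makes $k^{O(n-k)}$ trials. In one of them, $v$ and all $n$ measurements agree with $\|z^\star\|^2/k$ and $AG(\sqrt{vk}\,z^\star/\|z^\star\|)$ to any prescribed inverse-polynomial accuracy. We analyse that trial. Its kernel $\xi_L$ satisfies the hypothesis of Theorem 3, because $v\to1$.

**Extension to the ball.** We smooth each layer, as in the forward pass of multi-layer AMP [9]. For $\|m\|\le1$, put $h^{(0)}=\sqrt{vk}\,m$ and, entrywise,
$$h^{(l)}=\mathbb E_Z\,\sigma^{(l)}\Big(W^{(l)}h^{(l-1)}+\sqrt{\xi_{l-1}(1)-\xi_{l-1}(\|m\|^2)}\,Z\Big).$$
This can be computed by quadrature. On the unit sphere, $h^{(L)}(m)=G(\sqrt{vk}\,m)$.

Suppose that $\langle h^{(l-1)}(m),h^{(l-1)}(m')\rangle/k_{l-1}$ is uniformly within $\epsilon$ of $\xi_{l-1}(\langle m,m'\rangle)$. Since $\sigma^{(l)}$ is Lipschitz, the conditional mean of the corresponding quantity at layer $l$ is within $C\sqrt\epsilon$ of $\xi_l(\langle m,m'\rangle)$. Bernstein's inequality and a net control the fluctuations uniformly.

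Given the weights, $\tilde F=Ah^{(L)}$ is a Gaussian field with independent coordinates. It follows that, for $C_0$ large, its kernel is uniformly within any prescribed $k^{-C}$ of $\xi_L(\langle m,m'\rangle)$, with probability $1-o(1)$.

**Comparison of the two fields.** Run the algorithm of Theorem 3 on $\tilde F$, adding independent Gaussian noise of standard deviation $k^{-D'-1}$ to $y$ and to every evaluation. The much smaller grid and quadrature errors change the law of the run by $o(1)$ in total variation.

Let $T=k^{O(1)}$ be the number of values used, including $y$. The query points are determined by the earlier answers. So the joint density of the answers is a product of $n$ Gaussian densities, whose covariance is the kernel matrix at those points plus the noise variance.

Call this covariance $\tilde{\mathsf K}$ for $\tilde F$ and $\mathsf K$ for $F$. For $C_0$ large we have $\tilde{\mathsf K}\preceq(1+x)\mathsf K$ and $\mathsf K\preceq(1+x)\tilde{\mathsf K}$, with $x=k^{-D'-2}/T$. The density of the actual run is then at most $(1+x)^{nT}=1+o(1)$ times that of a run on $F$ in which every noisy answer is multiplied by $\sqrt{1+x}$.

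With probability $1-o(1)$, the answers in the latter run are within $k^{-D'}$ of the values of $F$. Theorem 3 therefore applies. With the stated probability, our trial returns a point that, after rescaling by $\sqrt{vk}$, lies in the basin of Newton's method.

**Selecting the output.** Let $A$ now consist of $k+1$ of the original rows, and put $\vartheta_t=(2^{-t}k^{-C})^{3k}$ with $C$ large. We claim that, with probability $1-o(1)$, for every $t\ge1$ and $\|z\|\le2\sqrt k$,
$$\|AG(z)-y\|\le\vartheta_t\quad\Longrightarrow\quad\|G(z)-x^\star\|\le2^{-t}.$$

Take a net of the ball with $(k^{O(1)}/\vartheta_t)^k$ points. A counterexample yields a net point with $\|G(z)-x^\star\|\ge2^{-t-1}$ and residual at most $2\vartheta_t$. At a fixed point, this has probability at most $(k^{O(1)}2^t\vartheta_t)^{k+1}$. The union bound is at most $2^{-t}/k$, which proves the claim.

Run polynomially many Newton steps from the output of each trial. Return $G(z)$ for any iterate in the ball whose residual is at most $\vartheta_t$. This proves Theorem 1. ∎

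For Theorem 2, the field $F(m)=(\langle m,A_im\rangle)_i$ has kernel exactly $t^2$, so no smoothing is needed. Since $\|y\|^2/n=(1+o(1))\|z^\star\|^4$, we may rescale so that $\|z^\star\|\to1$. We enumerate this norm and the missing measurements as above. The Newton and selection arguments apply to $G(z)=zz^\top$. Finally, $\|zz^\top-z^\star z^{\star\top}\|_F\gtrsim\|z^\star\|\min_\pm\|z\pm z^\star\|$. ∎

## 5 Phase diagram

### 5.1 Location of the boundary

Put $\chi=\xi''(1)/\xi'(1)$. Condition (M) implies $\chi<2$.

If $\chi>2$, then (3) gives $\Delta(q)<0$ for $q$ just below one. The noiseless recursion (2), started at zero, then stays away from $q=1$ for some ratios $n/k>1$. State evolution thus predicts a gap proportional to $k$. We do not prove hardness there. See [25] for low-degree evidence for predictions of this kind in another model.

If $\xi'(0)>0$ and $\log\xi'$ is convex on $[0,1]$, then $q\xi''(q)/\xi'(q)\le q\chi$. In that case (M) is equivalent to $\chi<2$. Log-convexity of the derivative is preserved when kernels are composed. It holds for $\sin(ax)$ and $\operatorname{erf}(ax)$, whose kernels are multiples of $\sinh(ct)$ and $\arcsin(ct)$.

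For these networks, with any non-zero gains and any depth, Theorem 1 therefore covers every case on one side of the boundary $\chi=2$, and (2) predicts a hard phase on the other. For a single layer, the boundary is $a^2\tanh a^2=2$ for the sine and $a^2=1+\sqrt{3/2}$ for the error function.

### 5.2 Multi-layer tanh prior

**Proposition 9.** *If every activation is $\tanh$, then (M) holds at every depth.*

*Proof.* The kernel is odd. Write $\xi'(q)/\xi'(1)=\sum_jb_jq^{2j}$, so that $\sum b_j=1$ and $\sum2jb_j=\chi$. For $q\in[0,1]$,
$$q^{2j}(1+q-2j)\ge(1+q)(1-1.1j).$$
For $j=1$ this reads $q^2(1-q)\le0.1(1+q)$. For $j\ge2$ it holds because $q^{2j}(2j-1-q)/(1+q)$ increases to $j-1$. Summing against $b_j$ shows that (M) holds whenever $\chi\le1.8$.

Let $v_l=\xi_l(1)$. Let $\phi_l$ be the kernel of layer $l$, normalised so that $\phi_l(1)=1$, and put $\kappa_l=\phi_l''(1)/\phi_l'(1)$. The chain rule gives
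$$\chi=\sum_l\kappa_l\prod_{i<l}\phi_i'(1).$$
Since $j-1\le j(j-1)/3$ for odd $j$, we have $\phi_l'(1)\le(1-\kappa_l/3)^{-1}$.

For $Z\sim\mathcal N(0,v)$, integration by parts gives
$$\mathbb E\,Z\tanh Z\operatorname{sech}^4Z=v\,\mathbb E\,(1-5\tanh^2Z)\operatorname{sech}^4Z .$$
Using $Z\tanh Z\ge\tanh^2Z$ and $v=v_{l-1}$, we obtain
$$\kappa_l=\frac{4v\,\mathbb E\tanh^2Z\operatorname{sech}^4Z}{\mathbb E\operatorname{sech}^4Z}\le\frac{4v^2}{1+5v}.$$
In particular $\kappa_1\le2/3$.

At $v=1$, one-dimensional quadrature gives $\mathbb E\tanh^2Z=0.3943$ and $\mathbb E\operatorname{sech}^4Z=0.4644$ to four decimals. So $v_1<0.4$ and $\phi_1'(1)<1.18$.

From $\operatorname{sech}^2x\ge e^{-x^2}$ we get $v_{l+1}\le1-(1+2v_l)^{-1/2}$. Hence $1/v_{l+1}\ge1/v_l+1.42$ for $l\ge1$. It follows that $\kappa_l<0.214$ for $l\ge2$ and, by convexity,
$$\sum_{l\ge2}\kappa_l\le\frac1{1.42}\int_{1.79}^\infty\frac{4\,dy}{y(y+5)}<0.76 .$$
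Therefore
$$\chi\le\frac23+1.18\cdot3\Big(\prod_{l\ge2}(1-\kappa_l/3)^{-1}-1\Big)\le\frac23+3.54\,(e^{0.273}-1)<1.8 .\qquad∎$$

## 6 Conclusion and perspectives

For wide smooth random generators satisfying (M), the algorithmic and statistical thresholds of noiseless compressed sensing differ by at most one measurement. The same argument solves planted Gaussian quadratic systems from $k+1$ equations.

Several questions remain. Our widths are large powers of $k$, whereas [1] takes them proportional to $k$, and the right criterion at finite aspect ratios is open. The theorems do not cover ReLU activations or the measurements $|Ax^\star|$, for which [1] finds a hard phase at generic parameters. Finally, with exactly $k+1$ measurements our running time depends on the target success probability. It would be interesting to know whether a polynomial of fixed degree suffices for success probability $1-o(1)$.
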